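# Speedup and Energy in Online Matching with Vertex Locking

Claude

*Autonomous unpublished manuscript*

## Abstract

In online matching with vertex locking, packets arrive with arbitrary sets of usable slots, and a match may be revised until its slot locks. We ask what this freedom is worth to an algorithm that may send $s$ packets per slot while the offline optimum sends one. Without revision, the best deterministic algorithm loses a $2^{-s}$ fraction of the optimum.

We begin with packets of unit value, and show that the optimal deterministic loss is exactly $2/(s+2)!$ for every integer $s\ge1$. The speedup needed to match the optimum on $n$ such packets is therefore $(1+o(1))\ln n/\ln\ln n$.

We then consider weights. If each packet has an arbitrary value that does not depend on its slot, the optimal loss is $s^{-(1\pm o(1))s}$ as $s\to\infty$, with or without randomization. If the value may depend on the slot, the optimal deterministic loss lies between $2^{-s-1}$ and $2^{-s}$, so the factorial decay disappears.

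Finally, we require that all packets be sent and charge energy $x^p$ for sending $x$ packets in a slot, where $p\ge2$. The optimal competitive ratio is $(\Theta(p/\log p))^p$, with or without randomization, compared with $(\Theta(p))^p$ without revision.

## 1 Introduction

A transmitter that can postpone its decisions ought to make better use of spare capacity than one that cannot. Coté, Meyerson, Roytman, Shindler and Tagiku [6] model postponement by *vertex locking*. Packets arrive with edges to the slots they can use, and the match of a slot becomes permanent only when that slot locks. They give a 2-competitive algorithm for maximizing weight in this model. They also study how much speedup is needed to avoid dropping packets or wasting energy, but there the times available to a packet form an interval.

In this paper we ask the speedup and energy questions in the locking model itself. Here the available slots are arbitrary, as when a receiver or channel is reachable only intermittently. An algorithm has *speedup* $s$ if it may match $s$ packets to each slot. It has *loss* $\varepsilon$ if it always obtains at least $1-\varepsilon$ times the offline optimum without speedup. This corresponds to competitive ratio $1/(1-\varepsilon)$.

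Two simpler models bracket the question for unit values. With intervals, earliest-deadline-first has no loss even at $s=1$. With arbitrary sets and assignment on arrival, the optimal deterministic loss is $2^{-s}$ [10]. The latter bound also holds under locking, and we know of no better one for $s\ge2$.

Our first problem has unit values. We show that the optimal deterministic loss is exactly $2/(s+2)!$. Its first values are $1/3$, $1/12$, $1/60$ and $1/360$. The algorithm keeps $s$ tentative matchings, called layers, and puts each packet in the first layer where it fits. Whenever a locking slot has capacity left over, it sends packets early, starting from the highest layer. Each overflow from a layer can be traced to a packet that the optimum has already sent and we have not. When we passed over that packet, we sent many others from the same layer, which makes overflows rare.

We then give packets values. If the value depends only on the packet, we obtain loss $s^{-(1-o(1))s}$, and we show that no randomized algorithm has loss below $s^{-(1+o(1))s}$. If the value also depends on the slot, an adversary can make early sending slightly unprofitable. We show that postponement then improves the deterministic loss of $2^{-s}$ by at most a factor of two. Our weighted results concern the dependence on $s$, and they do not narrow the known gap at $s=1$.

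Finally, we let the algorithm choose its speed in each slot and minimize energy. For the power function $x^p$ with $p\ge2$, we show that the optimal competitive ratio is $(\Theta(p/\log p))^p$.

All of our algorithms run in polynomial time and do not know the order in which slots will lock. All of our lower bounds hold even when this order is known and each packet has at most two neighbors.

### 1.1 Related Work

The closest result to our first one is due to Riedel [12], who studied request-server matching with a known order of slots and no speedup. He proved that the optimal deterministic ratio is $3/2$ for unit weights, which is our formula at $s=1$. For edge weights he placed the ratio between the golden ratio and 2. Versions of the weighted model also appear in [1] and [11].

Any algorithm that assigns packets on arrival, with free disposal, can be run under locking. For edge weights and $s=1$, this gives a randomized algorithm obtaining $0.6$ of the optimum [7]. For unit weights, Kalyanasundaram and Pruhs [10] analyze assignment on arrival with extra capacity. Azar, Naor and Rom [3] show that it needs $\Theta(\log n)$ capacity to place all packets, even with randomization. For the objective $\sum_b x_b^p$, assignment on arrival has optimal ratio $(\Theta(p))^p$ [2, 5]. With intervals and divisible work, ratio $2^{O(p)}$ is possible [4].

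For weighted packets with intervals, the optimal deterministic ratio without speedup is the golden ratio [13]. Jeżabek [9] gave an algorithm with loss $2^{-s}$ at speedup $s$, and both [9] and [6] show that no constant speedup matches the optimum. Our Theorem 4 includes intervals as a special case and improves the bound of [9] for large $s$.

Several ingredients are borrowed. The layers are a matching version of the virtual machines in Section 5 of [6], and Section 4 below also uses their geometric speeds. Our tree-shaped lower bounds descend from the halving construction of [3]. The lower bound for edge weights iterates the two-slot example of [1, 12]. The corresponding upper bound adapts the exponential prices of Feldman et al. [8]. The new ingredients are the rule for sending early and its analysis through Lemma 1.

## 2 Vertex Locking to Minimize the Number of Drops

**Problem 1 (Vertex Locking with Speedup).** *A finite set of slots is given. Packets arrive online, each with edges to a nonempty set of currently unlocked slots. The slots lock one at a time, and all of them eventually lock. When a slot locks, we may match to it up to $s$ pending neighbors, where $s\ge1$ is an integer. Our goal is to match as many packets as possible.*

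A packet is *pending* if it has arrived and has not been matched, and *dropped* if it is never matched. We write $ALG$ for the value obtained by the algorithm. We write $OPT$ for the value of an optimal ordinary matching of the final graph, which uses each slot at most once. A set of packets is *matchable* if an ordinary matching covers it.

### 2.1 Lower Bound

The adversary accumulates packets on a slot that the optimum has kept free. A locking slot that already carries $k$ such packets has room for only $s-k$ others, so later rounds need smaller groups.

**Theorem 1.** *For every deterministic algorithm with speedup $s$, there is a matchable instance with at most $(s+2)!/2$ packets on which the algorithm drops a packet. In particular, its loss is at least $2/(s+2)!$.*

*Proof.* The slots are the vectors $(x_0,\dots,x_{s-1})$ with $x_k\in\{0,\dots,s-k+1\}$. There are $(s+2)(s+1)\cdots3=(s+2)!/2$ of them. There are rounds $0,\dots,s$. A slot locks at the end of round $\min\{k:x_k=0\}$, or at the end of round $s$ if it has no zero coordinate. Ties are broken in a fixed way, so the locking order can be announced in advance.

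A *$k$-block* is a maximal set of slots that agree in coordinates $k,\dots,s-1$. Unless a packet has already been dropped, we maintain the following at the start of round $k$.

- Each $k$-block has a distinguished slot whose coordinates $0,\dots,k-1$ are nonzero.
- Each distinguished slot is the only unlocked neighbor of some $k$ pending packets.
- The packets released so far have a matching that avoids all distinguished slots.

These conditions hold for $k=0$, when each block is a single slot.

Let $k<s$. A $(k+1)$-block consists of $s-k+2$ different $k$-blocks. Let $y_0,\dots,y_{s-k+1}$ be their distinguished slots, indexed by coordinate $k$. For each $i=1,\dots,s-k+1$, release a packet $a_i$ adjacent to $y_0$ and $y_i$. Do this in every $(k+1)$-block.

Of these slots, only $y_0$ locks in round $k$. Its pending neighbors include $k$ old packets and $s-k+1$ new ones, so one of them is left unmatched. If an old packet is left in some block, it is dropped and we release nothing more. The instance is then matchable, since we can extend the matching by all the edges $a_iy_i$.

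Otherwise, in each block some $a_i$ is left, and we distinguish $y_i$. It is now the only unlocked neighbor of $k+1$ pending packets. We extend the matching by $a_iy_0$ and by $a_jy_j$ for $j\ne i$. This restores the three conditions.

In round $s$, release one packet adjacent only to the last distinguished slot. The instance is matchable, but $s+1$ pending packets can use only that slot. One of them is dropped. In every case the instance is matchable, so it has at most as many packets as slots. □

### 2.2 Algorithmic Results

All three of our main algorithms are built from the following object. A *layer* is a set of pending packets, together with a matching of those packets into the unlocked slots. It changes in three ways.

- An arriving packet may be *offered* to the layer. The layer *accepts* it if the enlarged set is matchable into the unlocked slots, and *rejects* it otherwise.
- When a slot locks, the packet matched to it in the layer, if there is one, is *due* and leaves the layer.
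- Other packets may also leave when a slot locks.

Packets are offered only on arrival, so a packet that leaves never returns.

Suppose that the layer rejects $a$. Let $S$ be the set of unlocked slots reachable from $a$ by alternating paths. There is no augmenting path, so every slot of $S$ has a partner in the layer. Moreover, $S$ contains all unlocked neighbors of $a$ and of these partners. We call the slots of $S$ *saturated* and their partners *blockers*, and they keep these names for the rest of the run.

Now fix any matching $\mu$ of the final graph. A blocker $a$ is *foreign* if $\mu$ does not cover it. It is *overdue* if $\mu$ covers it and the slot $\mu(a)$ is never saturated.

**Lemma 1.** *Every layer has the following properties.*

1. *The number of rejected packets covered by $\mu$ is at most the number of overdue or foreign blockers.*
2. *An overdue packet $a$ belongs to the layer both just before and just after $\mu(a)$ locks.*
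3. *If a slot $b$ is never saturated, then no rejected packet is adjacent to $b$. Also, no neighbor of $b$ that leaves the layer when $b$ locks is a blocker.*

*Proof.* We first show that there are at least as many blockers as saturated slots. Consider a rejection, and a slot that it saturates for the first time. The partner of that slot was not previously a blocker, because all unlocked neighbors of a previous blocker are already saturated. Distinct slots have distinct partners, and the claim follows.

All neighbors of a rejected packet are saturated. Thus $\mu$ maps two disjoint sets injectively into the saturated slots: the rejected packets that it covers, and the blockers that are neither overdue nor foreign. These two sets together are therefore no larger than the set of all blockers. This proves the first property.

An overdue packet $a$ joined the layer on arrival, when $\mu(a)$ was unlocked. When it became a blocker, it was still in the layer and all its unlocked neighbors were saturated. Hence $\mu(a)$ had locked in between, which is the second property.

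For the third, a rejected neighbor of $b$ would saturate $b$. So would a neighbor that became a blocker while $b$ was unlocked. A packet that leaves when $b$ locks cannot become a blocker later. □

Our algorithm for Problem 1 first filters the input. It *keeps* an arriving packet if that packet and all previously kept packets are matchable in the whole graph, ignoring locks. The matchable sets form a matroid, so exactly $OPT$ packets are kept. The other packets are ignored.

A kept packet is offered to layers $1,2,\dots,s$ in turn until one accepts it. If none does, it is dropped. When a slot $b$ locks, we first match all due packets to $b$. There are at most $s$ of these. We then fill the remaining capacity of $b$ with neighbors of $b$ from the layers, taking the highest-numbered layers first. Matched packets leave their layers. Every accepted packet is eventually matched, since all slots eventually lock.

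**Theorem 2.** *The algorithm satisfies $ALG\ge OPT-\lfloor 2\,OPT/(s+2)!\rfloor$. Hence the optimal deterministic loss for Problem 1 is exactly $2/(s+2)!$.*

*Proof.* Let $\mu$ be a matching of all kept packets, so that no blocker is foreign. Let $n_j$ be the number of packets offered to layer $j$, and let $n_{j+1}$ be the number it rejects. Then $n_1=OPT$ and $ALG=n_1-n_{s+1}$. Fix $j\le s$, and let $o_j$ be the number of overdue packets of layer $j$. Lemma 1 gives $n_{j+1}\le o_j$.

Let $a$ be overdue in layer $j$, and put $b=\mu(a)$. Since $a$ was passed over when $b$ locked, we matched $s$ packets to $b$. None came from a layer above $j$, because such packets were rejected by layer $j$ and so are not adjacent to $b$. The layers below $j$ supplied only due packets, since we would otherwise have preferred $a$. There are at most $j-1$ of those.

Thus at least $s-j+1$ packets of layer $j$ were matched to $b$. By Lemma 1, none of them is a blocker. Distinct overdue packets give distinct slots $b$, and the overdue packets are themselves blockers. Counting the packets accepted by layer $j$, we obtain

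$$n_j-n_{j+1}\ \ge\ (s-j+1)o_j+o_j\ \ge\ (s-j+2)\,n_{j+1}.$$

So $n_j\ge(s-j+3)n_{j+1}$. Multiplying over $j=1,\dots,s$ gives $n_1\ge\frac{(s+2)!}{2}\,n_{s+1}$. Theorem 1 supplies the matching lower bound. □

This also settles the minimization objective of [6] for unit values.

**Corollary 1.** *Consider deterministic algorithms for Problem 1.*

1. *On instances with at most $n$ packets, an algorithm can always drop at most as many packets as the optimum if $(s+2)!/2>n$. Otherwise, no algorithm has a bounded competitive ratio on the number dropped. The threshold is $s=(1+o(1))\ln n/\ln\ln n$.*
2. *Suppose that one slot locks per time step, and that each packet's neighbors lock within the $W$ steps beginning with its arrival. Then the speedup needed to drop at most as many packets as the optimum is $\Theta(\log W/\log\log W)$.*

*Proof.* The first statement follows from Theorems 1 and 2 and Stirling's formula.

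For the second, divide time into periods of $W$ steps. Run a separate copy of the algorithm on the packets arriving in each period. Each copy uses at most $2W$ slots, so it attains its own optimum if its speedup $s$ satisfies $(s+2)!/2>2W$. These optima sum to at least $OPT$. Each slot serves at most two copies, so speedup $2s$ suffices. For the lower bound, the instance of Theorem 1 satisfies the hypothesis whenever $W\ge(s+2)!/2$. □

Randomization does not change the leading term of the exponent. We prove the following in Appendix A.

**Theorem 3.** *As $s\to\infty$, every randomized algorithm for Problem 1 has loss at least $s^{-(1+o(1))s}$ in expectation, even against an oblivious adversary.*

## 3 Vertex Locking to Minimize Drop Value

**Problem 2 (Vertex Locking with Packet Values).** *In Problem 1, each packet $a$ also reveals a value $v_a>0$ on arrival. Our goal is to maximize the total value of matched packets, or equivalently to minimize the total value dropped. We measure loss against the maximum value $OPT$.*

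Two difficulties arise. A valuable packet in a low layer competes for early sending with a cheap packet in a high layer. Also, the filter no longer works, because the optimum may abandon a packet when a better one arrives.

We handle the first difficulty by letting a packet's value determine its starting layer. We handle the second in the analysis. If a packet outside the optimum blocks us and we later send it, we gain value that the optimum does not.

Fix integers $t\ge4$ and $K\ge1$. There is a layer for every integer $i$, although only finitely many are nonempty. An arriving packet $a$ computes $i_a=\lceil\log_t v_a\rceil$ and is offered to layers $i_a,\dots,i_a+K-1$ in turn until one accepts it. If all reject it, it enters a pool called the *reserve*. When a slot $b$ locks, we perform three steps.

1. Among the due packets, match the $K+3$ from the highest layers, or all of them if there are fewer. Discard the other due packets.
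2. Match up to $4t$ further neighbors of $b$ from the layers, taking the highest layers first.
3. Match up to $4t$ neighbors of $b$ from the reserve, taking the most valuable first.

Matched and discarded packets leave their layers or the reserve. The algorithm uses speedup $K+8t+3$.

A packet accepted by layer $i$ has *priority* $r(a)=t^i$. By construction,

$$v_a\le r(a)<t^Kv_a .$$

Let $\mu$ be an optimal matching, and call the packets that it covers *optimal*. We use the following quantities.

- $\Phi$ is the total priority of all accepted packets.
- $\Phi'$ is the total priority of accepted non-optimal packets.
- $Y=\sum_i t^iy_i$, where $y_i$ is the number of optimal packets rejected by layer $i$.
- $G$ is the total value of non-optimal packets matched in steps 1 and 2.
- $\delta=2t^{-K-3}$.

**Lemma 2.** *The packets discarded in step 1 have total priority at most $\delta\Phi$. Furthermore,*

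$$\Phi\le2t\,OPT+\tfrac52t^{K+1}G\qquad\text{and}\qquad Y\le OPT+2t^KG.$$

*Proof.* The due packets at a slot come from distinct layers. A discarded one lies at least $K+3$ layers below the highest due packet. Summing a geometric series, the priority discarded at this slot is at most $\delta$ times the priority of that highest packet. Summing over slots proves the first claim.

Every accepted packet is eventually matched or discarded, so

$$\Phi'\le t^KG+\delta\Phi. \tag{1}$$

Let $a$ be overdue in its layer. By Lemma 1, it remained there after $\mu(a)$ locked. Step 2 therefore matched to $\mu(a)$ a set of $4t$ packets, each of priority at least $r(a)$. These sets are disjoint for distinct $a$, so the overdue packets have total priority at most $\Phi/(4t)$. The foreign blockers have total priority at most $\Phi'$. Multiplying the first property of Lemma 1 for layer $i$ by $t^i$ and summing gives

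$$Y\le\Phi/(4t)+\Phi'. \tag{2}$$

An optimal packet accepted by layer $i$ either started there, in which case $r(a)<tv_a$, or was rejected by layer $i-1$. Hence

$$\Phi\le t\,OPT+tY+\Phi'. \tag{3}$$

Substituting (2) and then (1) into (3), we find

$$\Phi\le t\,OPT+\left(\tfrac14+(t+1)\delta\right)\Phi+(t+1)t^KG.$$

Since $(t+1)\delta\le\frac14$ and $t+1\le\frac54t$, the bound on $\Phi$ follows. Finally $\delta\le1/(32t)$, so (1) and (2) give

$$Y\le\frac{9}{32t}\Phi+t^KG\le\frac9{16}OPT+\left(\frac{45}{64}+1\right)t^KG.$$

This implies the bound on $Y$. □

**Theorem 4.** *For all integers $t\ge4$ and $K\ge1$, Problem 2 admits a deterministic algorithm with speedup $K+8t+3$ and loss at most $t^{-K}$. Consequently, as $s\to\infty$, the optimal loss at speedup $s$ is $s^{-(1\pm o(1))s}$ for both deterministic and randomized algorithms.*

*Proof.* Let $D$ be the total value of optimal packets that enter the reserve. Each such packet was rejected by layer $i_a+K-1$ and has value at most $t^{i_a}$. Thus $D\le t^{1-K}Y$.

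Let $D'$ be the value of those that are never matched, and let $G'$ be the value of non-optimal packets matched in step 3. Suppose that an optimal packet $a$ in the reserve is never matched. Then step 3 matched to $\mu(a)$ a set of $4t$ reserve packets, each at least as valuable as $a$. It follows that $4tD'\le D+G'$. By Lemma 2,

$$D'\le\tfrac14t^{-K}Y+G'\le\tfrac14t^{-K}OPT+\tfrac12G+G'.$$

The other unmatched optimal packets were discarded in step 1. Their value is at most their priority, which is at most

$$\delta\Phi\le4t^{-K-2}OPT+5t^{-2}G\le\tfrac14t^{-K}OPT+\tfrac12G.$$

The difference $OPT-ALG$ is the value of unmatched optimal packets minus the value of matched non-optimal packets. Therefore

$$OPT-ALG\le D'+\delta\Phi-G-G'\le t^{-K}OPT.$$

For large $s$, take $t=\lceil s/\ln s\rceil$ and $K=s-8t-3$. Then $K\ln t=(1-o(1))s\ln s$. The lower bound is Theorem 3. □

In particular, suppose that there are at most $n$ packets and that their values are integers no larger than $V$. Once $t^K>nV$, we have $OPT-ALG<1$, and so the algorithm drops no more value than the optimum. Speedup $(1+o(1))\ln(nV)/\ln\ln(nV)$ suffices for this.

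### 3.1 Edge Weights

The original problem of [6] lets the value $w_{ab}\ge0$ depend on both the packet $a$ and the slot $b$. Our algorithms relied on the fact that sending a packet early costs nothing. The next theorem shows that this reliance is unavoidable for deterministic algorithms.

**Theorem 5.** *With arbitrary nonnegative edge weights, the optimal deterministic loss at speedup $s$ is at least $2^{-s-1}$ and at most $2^{-s}$.*

*Proof.* The upper bound uses assignment on arrival and is proved in Appendix B.

For the lower bound, let $\varepsilon=2^{-s-1}$ and $\eta_k=(2^k-1)\varepsilon$. Slots $b_1,\dots,b_s,f$ lock in this order. Just before $b_k$ locks, release a packet $a_k$ with weight $1-\eta_k$ to $b_k$ and weight $1$ to $f$. Stop releasing packets the first time the algorithm matches some $a_k$ to $b_k$.

If this happens at step $k$, then $ALG\le k-\eta_k$. The optimum can match $a_k$ to $f$ and each earlier $a_j$ to $b_j$. Hence

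$$OPT-ALG\ge\eta_k-\sum_{j<k}\eta_j=k\varepsilon\ge\varepsilon\,OPT.$$

If it never happens, release one more packet with weight $1$ to $f$ alone. Now $ALG\le s$, while

$$OPT\ge s+1-\sum_{j\le s}\eta_j=s+(s+2)\varepsilon.$$

Since $OPT\le s+1$, we again have $OPT-ALG\ge\varepsilon\,OPT$. □

## 4 Multi-Speed Vertex Locking to Minimize Energy

**Problem 3 (Vertex Locking with Energy Costs).** *Packets arrive and slots lock as in Problem 1, and every packet must be matched. Any number $x_b$ of pending neighbors may be matched to slot $b$ when it locks. Given $p\ge2$, our goal is to minimize the energy $\sum_bx_b^p$.*

In this section $OPT=\sum_b(x_b^*)^p$ is the energy of an optimal offline assignment, whose loads $x_b^*$ are also unrestricted.

We first divide the packets into classes $c=0,1,2,\dots$. An arriving packet joins the lowest class $c$ such that it and the earlier members of that class can be assigned with at most $2^c$ packets per slot, ignoring locks. Let $n_c$ be the final size of class $c$.

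**Lemma 3.** $\sum_c n_c2^{c(p-1)}\le2^p\,OPT$.

*Proof.* The sets assignable with capacity $2^c$ form a matroid. Thus class $c$ is a largest such subset of the packets that do not join a lower class. One such subset is obtained by restricting the optimal assignment to these packets and deleting at most $\max(x_b^*-2^c,0)$ packets from each slot $b$. It follows that

$$n_{c+1}\le\sum_{b:\,x_b^*>2^c}x_b^*.$$

We also have $n_0\le\sum_bx_b^*$. Since $2^{p-1}\ge2$, summing a geometric series gives

$$\sum_cn_c2^{c(p-1)}\le\sum_bx_b^*\sum_{c:\,2^c<2x_b^*}2^{c(p-1)}\le\sum_b2x_b^*(2x_b^*)^{p-1}=2^p\,OPT.\qquad\square$$

Let $t=\lceil p/\log_2p\rceil\ge2$. We schedule each class separately. For class $c$, replace each slot by $2^c$ copies that lock consecutively. The class is matchable into these copies.

The class has layers $1,2,\dots$, with no upper limit. Each packet is offered to them in turn until one accepts it, as an empty layer always does. When a copy locks, we match all due packets to it. We then match up to $t$ further neighbors, taking the highest layers first. Every packet is eventually matched.

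**Lemma 4.** *At most $n_ct^{1-j}$ packets of class $c$ are offered to layer $j$.*

*Proof.* Apply Lemma 1 with a matching $\mu$ of the whole class into the copies. No blocker is foreign. For each overdue packet $a$ of layer $j$, we matched $t$ packets from layers $j$ and above to $\mu(a)$. All of these had been offered to layer $j$, and they are distinct for distinct $a$. So layer $j$ rejects at most a $1/t$ fraction of the packets offered to it. □

**Theorem 6.** *For $p\ge2$, Problem 3 admits a deterministic $(O(p/\log p))^p$-competitive algorithm. Every randomized algorithm has competitive ratio $(\Omega(p/\log p))^p$, even against an oblivious adversary.*

*Proof.* The lower bound is in Appendix A. For the upper bound, let $q=\lceil p/\log_2t\rceil$, so that $t^q\ge2^p$. Give a packet $a$ in layer $j$ of class $c$ the *level*

$$\ell(a)=c+\lfloor(j-1)/q\rfloor.$$

Fix a slot and an integer $\ell\ge0$. Packets of level at most $\ell$ come from classes $c\le\ell$, and from the first $q(\ell-c+1)$ layers of those classes. Each copy of the slot receives at most one due packet per layer, and at most $t$ other packets. Hence the number of packets of level at most $\ell$ matched to the slot is at most

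$$\sum_{c=0}^{\ell}2^c\bigl(q(\ell-c+1)+t\bigr)\le(4q+2t)2^\ell.$$

Order the packets at each slot by increasing level. The position of $a$ is then at most $(4q+2t)2^{\ell(a)}$. Using $x^p\le p\sum_{k=1}^xk^{p-1}$, we obtain

$$ALG\le p\,(4q+2t)^{p-1}\sum_a2^{\ell(a)(p-1)}.$$

By Lemma 4, at most $n_ct^{-qd}\le n_c2^{-pd}$ packets of class $c$ have level $c+d$. Together with Lemma 3, this gives

$$\sum_a2^{\ell(a)(p-1)}\le\sum_cn_c2^{c(p-1)}\sum_{d\ge0}2^{-d}\le2^{p+1}OPT.$$

The competitive ratio is therefore at most $4p\,(8q+4t)^{p-1}$. Both $q$ and $t$ are $O(p/\log p)$. □

## A Lower Bounds for Randomized Algorithms

One distribution proves both Theorem 3 and the lower bound in Theorem 6.

**Lemma 5.** *For integers $M\ge2$ and $r\ge1$, there is a distribution over matchable instances with $n=M+\dots+M^r\le2M^r$ packets and a fixed locking order, with the following property. If an online algorithm has expected maximum slot load $\sigma$, then its expected number of dropped packets is at least*

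$$r(1-\sigma/M)-\sigma.$$

*Proof.* Take a complete $M$-ary tree of height $r$. Each leaf is a slot, and each internal vertex $v$ has a further slot $g_v$. Every internal vertex chooses one of its children independently and uniformly at random. For a vertex $u$, let $f(u)$ be the leaf reached from $u$ by following these choices.

In round $k=1,\dots,r$, consider each vertex $v$ of height $k$. For each child $u$ of $v$, release a packet $a_u$ adjacent to $g_v$ and $f(u)$. Then lock all the slots $g_v$ of that height. The leaves lock after round $r$.

To match all packets, send $a_u$ to $g_v$ if $v$ chose $u$, and to $f(u)$ otherwise. The leaves used are distinct, because distinct unchosen vertices lie on distinct maximal paths of chosen edges.

Let $v_r,\dots,v_0$ be the path of choices from the root. The $r$ packets $a_{v_{k-1}}$, for $1\le k\le r$, all have the same leaf neighbor $v_0$. The decisions made in round $k$ depend only on the algorithm's coins and the choices at heights below $k$. The identity of $v_k$ depends only on the choices at heights above $k$. Conditioned on all of these, $v_{k-1}$ is a uniformly random child of $v_k$.

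Thus $a_{v_{k-1}}$ is matched to $g_{v_k}$ with probability equal to the expected load of $g_{v_k}$ divided by $M$. This is at most $\sigma/M$. In expectation, at most $\sigma$ of the $r$ packets are matched to $v_0$. The rest are dropped. □

*Proof of Theorem 3.* With speedup $s$ we have $\sigma\le s$. For large $s$, take

$$M=\lceil s\ln s\rceil,\qquad r=\left\lceil\frac{s+1}{1-s/M}\right\rceil=(1+o(1))s.$$

By Lemma 5, at least one packet is dropped in expectation. Every instance has $OPT=n\le2M^r=s^{(1+o(1))s}$. Some instance in the distribution therefore has expected loss at least $1/n$. □

*Proof of the lower bound in Theorem 6.* Take $r=\lceil p/\log_2p\rceil$ and $M=2r$. No packet may be dropped, so Lemma 5 gives $0\ge r-3\sigma/2$. By Jensen's inequality, the expected energy is at least $\sigma^p\ge(2r/3)^p$.

Every instance is matchable, so its optimal energy is $n\le2(2r)^r=2^{O(p)}$. The competitive ratio is thus at least $(2r/3)^p/2^{O(p)}=(\Omega(p/\log p))^p$. □

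## B The Upper Bound in Theorem 5

We adapt the prices of [8] to an optimum of capacity one. Each slot $b$ holds up to $s$ packets. Write their weights as $\nu_1\ge\dots\ge\nu_s$, padding with zeros. The price of $b$ is

$$\beta_b=\frac1{2^s-1}\sum_{k=1}^s2^{k-1}\nu_k.$$

An arriving packet $a$ finds the neighbor $b$ maximizing $w_{ab}-\beta_b$. If this quantity is positive, we call it $\alpha_a$ and put $a$ in $b$, replacing the entry $\nu_s$. Otherwise we set $\alpha_a=0$ and ignore $a$. A slot sends the packets that it holds when it locks.

A price is a weighted average of the entries, so an inserted packet has $w_{ab}>\beta_b\ge\nu_s$. Prices therefore never decrease. At the end, $\alpha_a+\beta_b\ge w_{ab}$ on every edge, and hence

$$OPT\le\sum_a\alpha_a+\sum_b\beta_b.$$

Consider an insertion of weight $w=w_{ab}$. It increases the total weight held by $w-\nu_s$. Among all orderings of the new entries, decreasing order minimizes the expression for the price. Using the order $w,\nu_1,\dots,\nu_{s-1}$ instead, we see that the new price is at most

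$$2\beta_b+\frac{w-2^s\nu_s}{2^s-1}.$$

Adding $\alpha_a=w-\beta_b$ to the change in price, the sum $\sum_a\alpha_a+\sum_b\beta_b$ increases by at most

$$w+\frac{w-2^s\nu_s}{2^s-1}=\frac{2^s}{2^s-1}(w-\nu_s).$$

Summing over insertions gives $ALG\ge(1-2^{-s})OPT$. □
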